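# THE DISCREPANCY PRINCIPLE IN HILBERT SCALES WITHOUT NORM EQUIVALENCE: NONLINEAR PROBLEMS AND THE BACKWARD NAVIER–STOKES EQUATIONS ON THE TWO-TORUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularization in Hilbert scales is known to attain the optimal order, even when the penalty is infinite at the solution, provided the data misfit is equivalent to a weak norm of the scale. We replace this equivalence by conditional stability together with a squeezing inequality for the adjoint of the derivative. Under these two hypotheses, and for scales with compact embeddings, we prove error estimates for nonlinear Tikhonov regularization with the discrepancy principle. The degree of ill-posedness is arbitrary, and no tangential cone condition is used. The estimates are of optimal order if consecutive eigenvalues of the generator of the scale have bounded ratios.

The norm equivalence is false for the backward Navier–Stokes problem on the two-dimensional torus. We show that an $H^m$ penalty, $m\ge1$, nevertheless yields the optimal order $(\log 1/\delta)^{-t/2}$ for initial velocities of any size in $H^t$, $0<t\le 2m$. For simplified regularization of an injective, positive, self-adjoint operator, our two hypotheses are necessary and sufficient for the discrepancy principle to converge for all solutions and all large thresholds.

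2020 Mathematics Subject Classification: 65J20, 47J06, 47A52, 35R30, 35Q30

## 1. Introduction

Consider an ill-posed equation
$$F(x)=y \tag{1.1}$$
between Hilbert spaces, with solution $\hat x$ and data $\tilde y$ satisfying $\|y-\tilde y\|\le\delta$. Let $\{H_t\}$ be a Hilbert scale with norms $\|x\|_t=\|L^tx\|$. Tikhonov regularization in this scale consists in minimizing
$$x\mapsto \|F(x)-\tilde y\|^2+\alpha\|x\|_{s/2}^2 . \tag{1.2}$$
For linear $F$, Natterer [16] obtained the optimal order $\delta^{t/(t+a)}$ for $\hat x\in H_t$, $0<t\le s+a$, under the *link condition*
$$\|F(x)-F(\hat x)\|\asymp\|x-\hat x\|_{-a}. \tag{1.3}$$
His result includes the *oversmoothing* case $t<s/2$, in which the penalty may be infinite at $\hat x$. It therefore allows one to take $s$ large without knowing $t$. For infinitely smoothing linear operators, the right side of (1.3) has been replaced by $\|\varphi(L)(x-\hat x)\|$ (see Mair [13] and Nair, Pereverzev and Tautenhahn [15]).

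If $F=A$ is linear, positive and self-adjoint, one can use the simplified regularization $(A+\alpha L^s)x=\tilde y$ instead. George and Nair [8] proposed a discrepancy principle for it, with the aim of reaching the optimal order for all $0<t\le s$ under (1.3). We comment on that range at the end of Section 4. Janno and Tautenhahn [11] obtained the range with Morozov's principle, and also considered infinitely smoothing and nonlinear problems.

For nonlinear Tikhonov regularization with $t\ge s/2$, conditional stability is enough (see Egger and Hofmann [6]). The oversmoothing case was treated by Hofmann and Mathé [9], and then by Hofmann and Plato [10], Klinkhammer and Plato [12], and Miller and Hohage [14]. These works assume a two-sided estimate such as (1.3). Its upper half ensures that a smoothed version of $\hat x$ still fits the data.

This is a serious restriction for severely ill-posed nonlinear problems. A nonlinearity transfers high frequencies to low ones. Cutting off $\hat x$ at frequency $N$ can then change the data by a negative power of $N$, while the noise level corresponding to $N$ is exponentially small.

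In this paper we overcome this difficulty. We remove the high frequencies of $\hat x$ gradually, and correct the low frequencies at the same time so that the data hardly move. The construction needs only an inequality for $F'(u)^*$ at each point $u$ separately. Derivatives at different points are never compared quantitatively. Assuming this inequality, conditional stability and compactness of $L^{-1}$, we prove the following.

- Global minimizers of (1.2), with $\alpha$ chosen by the discrepancy principle, satisfy an error estimate for any degree of ill-posedness (Theorem 4.1). It is of optimal order if consecutive eigenvalues of $L$ have bounded ratios (Theorem 4.2).
- The same estimate holds for simplified regularization with a large enough threshold, if $F$ is $C^1$ with positive self-adjoint derivatives and the hypotheses hold globally (Theorem 4.3). For injective linear operators of this kind, the hypotheses are also necessary for convergence (Theorem 4.4).

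We then verify the hypotheses, for $s\ge2$, for the backward Navier–Stokes problem on the two-torus and for backward reaction–diffusion problems with measurable coefficients (Theorems 5.2 and 5.3). We know of no earlier optimal order result for oversmoothing penalties in either problem.

Several ingredients are borrowed. Comparison with a smooth auxiliary element is the method of [9]. Following a differential equation to pass from derivatives to a nonlinear map goes back to Hadamard's inverse function theorem. Our inequality for $F'(u)^*$ is an adjoint form of the squeezing property of Foias and Temam [7]. We verify it by the Dirichlet quotient method of Agmon and Nirenberg [1] and Bardos and Tartar [2], with the cancellation used by Constantin, Foias, Kukavica and Majda [5]. Logarithmic stability and statistical rates for the Navier–Stokes problem with regular initial data were studied by Nickl and Titi [17].

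## 2. Preliminaries

Let $H$ and $Y$ be real Hilbert spaces, with $\dim H=\infty$. Let $L\ge I$ be a self-adjoint operator in $H$ with compact inverse, and put $H_t=D(L^t)$ for $t\ge0$. For real $N\ge1$, let $V_N$ be the span of the eigenvectors of $L$ with eigenvalues at most $N$, and let $P_N$ be the orthogonal projection onto $V_N$. For $r\geq0$,
$$\|v\|_r\le N^r\|v\|\quad(v\in V_N),\qquad N^r\|h\|\le\|h\|_r\quad(h\in H_r,\ h\perp V_N). \tag{2.4}$$

Fix $s>0$ and $q\ge0$. Let $D\subset H$ be closed, let $F:D\to Y$ be continuous, and let $U\subset D$ be a nonempty open subset of $H_q$. We assume that for each $u\in U$ there is a bounded linear operator $F'(u):H\to Y$ such that, for every $w\in H_q$, the element $F'(u)w$ is the derivative of $F$ in the direction $w$ and depends continuously on $u\in U$.

The ill-posedness is described by a continuous nonincreasing function $\varphi:[1,\infty)\to(0,\infty)$ and constants $c_1,c_2>0$. Our two hypotheses, required for all $N\ge1$, are as follows.

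*Conditional stability.* For $x\in D\cap H_{s/2}$ and $z\in U\cap H_{s/2}$,
$$\|x-z\|\le c_1\Big(N^{-s/2}\|x-z\|_{s/2}+\frac{\|F(x)-F(z)\|}{\varphi(N)}\Big). \tag{2.5}$$

*Adjoint squeezing.* For $u\in U$ and $g\in Y$,
$$\|F'(u)^*g\|\le c_2\big(\|P_NF'(u)^*g\|^2+\varphi(N)^2\|g\|^2\big)^{1/2}. \tag{2.6}$$

Both are assumed from here through Theorem 4.3.

A linear operator $T$ with $\|Tw\|\asymp\|\varphi(L)w\|$ satisfies these hypotheses. Indeed, $\varphi(N)\|P_Nw\|\le\|\varphi(L)w\|$ gives (2.5), and $\|T(I-P_N)\|\le C\varphi(N)$ gives (2.6). However, (2.6) does not require $F'(u)(I-P_N)$ to be of size $\varphi(N)$. It says only that $F'(u)^*g$, unless it is very small, has a fixed fraction of its norm in $V_N$.

The following proposition is the basis of both the upper and the lower error bounds.

**PROPOSITION 2.1.** *Let $x\in U$ and $N\ge1$, and let $h\in H_q$ be orthogonal to $V_N$. Suppose that the closed $H_q$-ball with centre $x$ and radius $(1+c_2)\|h\|_q$ lies in $U$. Then there is $v\in V_N$ such that $x-h+v\in U$ and*
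$$\|v\|\le c_2\|h\|,\qquad \|F(x-h+v)-F(x)\|\le c_2\,\varphi(N)\|h\|.$$

*Proof.* Write $\lambda=\varphi(N)$. For $u\in U$ and $T=F'(u)$, let $b=b(u)\in V_N$ be the unique solution of
$$(P_NT^*T+\lambda^2I)\,b=P_NT^*Th .$$
This is a positive definite finite system whose coefficients are continuous in $u$. Hence $b(u)$ is continuous in $u$.

Put $g=\lambda^{-2}T(h-b)$, so that $b=P_NT^*g$. By (2.6),
$$\|b\|^2+\lambda^2\|g\|^2=\langle Tb,g\rangle+\langle T(h-b),g\rangle=\langle h,T^*g\rangle\le c_2\|h\|\big(\|b\|^2+\lambda^2\|g\|^2\big)^{1/2}.$$
Therefore
$$\|b(u)\|\le c_2\|h\|,\qquad \|F'(u)(h-b(u))\|\le c_2\lambda\|h\|. \tag{2.7}$$

Now consider the initial value problem in $V_N$,
$$v'(\sigma)=b\big(x-\sigma h+v(\sigma)\big),\qquad v(0)=0.$$
If $0\le\sigma\le1$ and $\|v\|\le c_2\|h\|$, then $\|v-\sigma h\|_q\le(1+c_2)\|h\|_q$ by (2.4). On this set of pairs $(\sigma,v)$ the right side is thus defined, continuous and bounded by $c_2\|h\|$. Peano's theorem gives a solution on $[0,1]$ with $\|v(\sigma)\|\le c_2\|h\|$.

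The curve $u(\sigma)=x-\sigma h+v(\sigma)$ lies in a finite dimensional affine section of $U$, on which $F$ has continuous partial derivatives. So
$$\frac{d}{d\sigma}F(u(\sigma))=F'(u(\sigma))\big(b(u(\sigma))-h\big).$$
Integrating and using (2.7), we obtain the assertion with $v=v(1)$. $\square$

We measure the smoothness of $\hat x$ by a continuous nonincreasing function $\eta:[1,\infty)\to(0,\infty)$ which tends to zero and satisfies
$$\|(I-P_N)\hat x\|\le\eta(N),\qquad \|P_N\hat x\|_s\le N^s\eta(N). \tag{2.8}$$
Every $\hat x\in H$ admits such a function, for example $\eta(N)=\|\min\{1,(L/N)^s\}\hat x\|+1/N$. If
$$\hat x\in M_{\rho,t}:=\{x\in H_t:\|x\|_t\le\rho\},\qquad 0<t\le s,$$
we take $\eta(N)=\rho N^{-t}$. For small $\delta$, let $N_\delta$ be the least solution of
$$\varphi(N)\,\eta(N)=\delta. \tag{2.9}$$
Then $N_\delta\to\infty$ as $\delta\to0$.

**COROLLARY 2.2.** *Let $\hat x\in U$. There is $N_*$ such that for every $N\ge N_*$ some $z_N\in V_N\cap U$ satisfies*
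$$\begin{gathered}\|z_N-\hat x\|\le(1+c_2)\eta(N),\qquad \|z_N\|_s\le(1+c_2)N^s\eta(N),\\ \|F(z_N)-F(\hat x)\|\le c_2\varphi(N)\eta(N).\end{gathered} \tag{2.10}$$
*If $q<t\le s$ and $U\supset\{x:\|x\|_q<R\}$ for some $R>\rho$, then one $N_*$ serves for all $\hat x\in M_{\rho,t}$.*

*Proof.* Let $h=(I-P_N)\hat x$. Then $\|h\|_q\to0$ as $N\to\infty$, and $\|h\|_q\le\rho N^{q-t}$ on $M_{\rho,t}$. So Proposition 2.1 applies for large $N$. Put $z_N=P_N\hat x+v$ and use (2.4) and (2.8). $\square$

Below, "for small $\delta$" means that $N_\delta$ exceeds both $N_*$ and a constant depending only on $\varphi(1)$, $s$, $c_1$, $c_2$ and the threshold $\tau$ introduced next.

## 3. The Discrepancy Principle

The functional (1.2) attains its minimum on $D\cap H_{s/2}$, because $H_{s/2}$ is compactly embedded in $H$. For each $\alpha>0$ let $\tilde x_\alpha$ be any global minimizer.

Fix $\tau>1$. We call $\alpha\in(0,1]$ *admissible* if
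$$\|F(\tilde x_\alpha)-\tilde y\|\le\tau\delta \tag{3.11}$$
and either $\alpha=1$ or
$$\|F(\tilde x_\beta)-\tilde y\|\ge\tau\delta\quad\text{for some }\beta\in[\alpha,2\alpha]. \tag{3.12}$$
This is a usual relaxed form of Morozov's principle. Any $\alpha\le1$ giving equality in (3.11) is admissible. So is the first of the numbers $1,\frac12,\frac14,\dots$ that satisfies (3.11). The rule uses neither $\varphi$ nor the smoothness of $\hat x$.

**THEOREM 3.1.** *Let $\hat x\in U$, and put $\tau_1=(1+\tau)/2$ and $\varepsilon=\min\{1/2,(\tau_1-1)/c_2\}$. For small $\delta$, let $N>N_\delta$ satisfy $\varphi(N)\eta(N)=\varepsilon\delta$. Then admissible parameters exist, and each of them satisfies*
$$\alpha\ge c_0\,\varphi(N)^2N^{-s},$$
*where $c_0>0$ depends only on $c_1,c_2,\tau$.*

*Proof.* Write $\lambda=\varphi(N)$, $\eta=\eta(N)$ and $z=z_N$. By (2.10), $\|F(z)-\tilde y\|\le\tau_1\delta$. For arbitrary $\alpha>0$ put $e=\tilde x_\alpha-z$ and
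$$X=\frac{\|e\|_{s/2}}{N^{s/2}\eta},\qquad Z=\frac{\|F(\tilde x_\alpha)-\tilde y\|}{\delta},\qquad \mu=\frac{\alpha N^s\eta^2}{\delta^2}=\frac{\varepsilon^2\alpha N^s}{\lambda^2}.$$
Since $\delta/\lambda=\eta/\varepsilon$, the hypothesis (2.5) gives
$$\|e\|\le c_1\eta\big(X+(Z+\tau_1)/\varepsilon\big). \tag{3.13}$$
Comparing the values of (1.2) at $\tilde x_\alpha$ and at $z$, we get
$$\delta^2Z^2+\alpha\|e\|_{s/2}^2\le\tau_1^2\delta^2-2\alpha\langle L^sz,e\rangle\le\tau_1^2\delta^2+2(1+c_2)\alpha N^s\eta\|e\|.$$
With $C=2c_1(1+c_2)\tau_1/\varepsilon$, these two inequalities yield
$$Z^2+\mu X^2\le\tau_1^2+C\mu(X+Z+1). \tag{3.14}$$

Suppose $Z\ge\tau$. As $CX-X^2\le C^2/4$ and $Z>1$, it follows from (3.14) that
$$(1-\tau_1^2/\tau^2)Z^2\le\mu\,(C^2/4+2C)Z^2 .$$
Thus $\mu\ge\mu_0$, where $\mu_0>0$ depends only on $c_1,c_2,\tau$.

Consequently (3.11) holds for all sufficiently small $\alpha$, so an admissible parameter exists. Moreover, (3.12) implies $\alpha\ge c_0\lambda^2N^{-s}$ with $c_0=\mu_0/(2\varepsilon^2)$. For small $\delta$ this inequality also holds for $\alpha=1$. $\square$

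We turn to simplified regularization, for which we assume
$$\begin{gathered}Y=D=U=H,\quad q=0,\quad F\in C^1(H,H),\\ F'(u)\text{ is positive and self-adjoint for every }u\in H.\end{gathered} \tag{3.15}$$
Then $F$ is continuous and monotone. Hence $\Psi_\alpha=F+\alpha L^s$ is maximal monotone and strongly monotone, and so it is a bijection of $H_s$ onto $H$ (see [3, Chapter II]). By the inverse function theorem it is a $C^1$ diffeomorphism. The regularized solution is now defined by
$$F(\tilde x_\alpha)+\alpha L^s\tilde x_\alpha=\tilde y, \tag{3.16}$$
and admissibility is defined as before. We write $\alpha_N=\varphi(N)N^{-s}$.

**LEMMA 3.2.** *Assume (3.15). There are $c_3,c_4$, depending only on $c_1,c_2$, such that for all $N\ge1$ and $x,z\in H_s$,*
$$\varphi(N)\|x-z\|\le c_3\|\Psi_{\alpha_N}(x)-\Psi_{\alpha_N}(z)\|,$$
$$\|F(x)-F(z)\|\le c_4\|\Psi_{\alpha_N}(x)-\Psi_{\alpha_N}(z)\|.$$

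*Proof.* Let $\lambda=\varphi(N)$, $\alpha=\alpha_N$ and $A=F'(u)$. Differentiating (2.5), and using the density of $H_{s/2}$ and the continuity of $F'$, we have for every $u\in H$
$$\|w\|\le c_1\big(N^{-s/2}\|w\|_{s/2}+\|Aw\|/\lambda\big),\qquad w\in H_{s/2}. \tag{3.17}$$

Let $\vartheta\lambda$ be the least eigenvalue of $A+\alpha L^s$, with unit eigenvector $w$. We bound $\vartheta$ from below, and may suppose $\vartheta\le1$. We have $\langle Aw,w\rangle\le\vartheta\lambda$ and $N^{-s}\|w\|_{s/2}^2\le\vartheta$. The eigenvalue equation gives
$$\|P_NAw\|\le\vartheta\lambda+\alpha N^{s/2}\|w\|_{s/2}\le2\lambda\sqrt\vartheta .$$

Write $w=w_1+w_2$, where $w_1$ is the projection of $w$ onto the spectral subspace of $A$ for $(2c_2\lambda,\infty)$. Then $\|Aw_2\|^2\le2c_2\lambda^2\vartheta$. By (2.6), $\|Aw_1\|\le c_2\|P_NAw_1\|+\frac12\|Aw_1\|$, so that
$$\|Aw_1\|\le2c_2\big(\|P_NAw\|+\|Aw_2\|\big).$$
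Thus $\|Aw\|\le C\lambda\sqrt\vartheta$ with $C=C(c_2)$, and (3.17) gives $1\le c_1(1+C)\sqrt\vartheta$. We have proved $A+\alpha L^s\ge\lambda/c_3$, uniformly in $u$. Integration along the segment from $z$ to $x$ gives the first assertion.

Next let $w=(A+\alpha L^s)^{-1}\xi$ with $\xi\in H$. Then $\lambda\|w\|\le c_3\|\xi\|$ and $\|P_NAw\|\le\|\xi\|+\lambda\|w\|$. By (2.6), $\|Aw\|\le c_4\|\xi\|$ with $c_4=c_2(1+2c_3)$. So the derivative of $F\circ\Psi_\alpha^{-1}$ has norm at most $c_4$ everywhere, which proves the second assertion. $\square$

**THEOREM 3.3.** *Assume (3.15) and $\tau>1+c_4$. Choose $\varepsilon\in(0,1)$ with $(1+c_4)(1+(1+2c_2)\varepsilon)<\tau$. For small $\delta$, let $N>N_\delta$ satisfy $\varphi(N)\eta(N)=\varepsilon\delta$. Then admissible parameters for (3.16) exist, and each of them satisfies $\alpha\ge\alpha_N/2$.*

*Proof.* For real $n\ge N$, (2.10) gives
$$\|F(z_n)-\tilde y\|+\alpha_n\|z_n\|_s\le\big(1+(1+2c_2)\varepsilon\big)\delta. \tag{3.18}$$
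By Lemma 3.2,
$$\|F(\tilde x_{\alpha_n})-\tilde y\|\le\|F(z_n)-\tilde y\|+c_4\|\Psi_{\alpha_n}(z_n)-\tilde y\|<\tau\delta .$$
The numbers $\alpha_n$, $n\ge N$, fill the interval $(0,\alpha_N]$, and $\alpha_N\le1$ for small $\delta$. Both assertions follow. $\square$

## 4. Error Estimates

**THEOREM 4.1.** *Let $\hat x\in U$ and $\tau>1$. For small $\delta$, every admissible Tikhonov approximation satisfies*
$$\|\tilde x_\alpha-\hat x\|\le C\,\eta(N_\delta), \tag{4.19}$$
*where $C$ depends only on $c_1,c_2,\tau$. In particular, the error tends to zero with $\delta$ for every $\hat x\in U$.*

*If also $\hat x\in M_{\rho,t}$ with $0<t\le s$, then*
$$\|\tilde x_\alpha-\hat x\|\le C\rho N_\delta^{-t},\qquad\text{where}\quad \rho N_\delta^{-t}\varphi(N_\delta)=\delta. \tag{4.20}$$
*If $t>q$ and $U\supset\{x:\|x\|_q<R\}$ for some $R>\rho$, the required smallness of $\delta$ is uniform on $M_{\rho,t}$.*

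*Proof.* We use the notation of the proof of Theorem 3.1. For admissible $\alpha$ we have $Z\le\tau$ and $\mu\ge\mu_0/2$. So (3.14) gives
$$X^2\le2\tau_1^2/\mu_0+C(X+\tau+1),$$
and $X$ is bounded in terms of $c_1,c_2,\tau$. By (3.13) and (2.10), both $\|\tilde x_\alpha-z_N\|$ and $\|z_N-\hat x\|$ are bounded by a constant multiple of $\eta(N)$. Finally, $\eta(N)\le\eta(N_\delta)$. The uniformity follows from Corollary 2.2. $\square$

For $\varphi(N)=N^{-a}$, the bound (4.20) is $C\rho^{a/(t+a)}\delta^{t/(t+a)}$. For $\varphi(N)=e^{-\gamma N^2}$ it is of order $(\log1/\delta)^{-t/2}$. The next theorem shows that it cannot be improved, even locally.

**THEOREM 4.2.** *Suppose that the ratios of consecutive eigenvalues of $L$ are at most $\kappa$. Let $t>q$ and $x_0\in U$, and let $N_\delta$ be as in (4.20). For all sufficiently small $\delta$ there is $x_1\in U$ with*
$$\|x_1-x_0\|_t\le\frac\rho2,\qquad\|F(x_1)-F(x_0)\|\le\delta,\qquad\|x_1-x_0\|\ge\vartheta\rho N_\delta^{-t},$$
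*where $\vartheta=1/(2\kappa^t+2c_2)$. Hence, if $U$ meets $M_{\rho/2,t}$, every reconstruction method has worst case error at least $\frac12\vartheta\rho N_\delta^{-t}$ on $M_{\rho,t}\cap U$.*

*Proof.* For large $N=N_\delta$, the operator $L$ has a unit eigenvector $e$ with eigenvalue in $(N,\kappa N]$. Let $h=\vartheta\rho N^{-t}e$. Since $\|h\|_q\to0$, Proposition 2.1 applies at $x_0$. Put $x_1=x_0-h+v$. Then
$$\|x_1-x_0\|_t\le(\kappa^t+c_2)\vartheta\rho=\rho/2,\qquad\|F(x_1)-F(x_0)\|\le c_2\vartheta\delta\le\delta .$$
Also $\|x_1-x_0\|\ge\|h\|$, because $v\perp h$.

For the last assertion take $x_0\in M_{\rho/2,t}$. The data $\tilde y=F(x_0)$ are compatible with both $x_0$ and $x_1$, and any reconstruction is at distance at least $\|h\|/2$ from one of them. $\square$

**THEOREM 4.3.** *Assume (3.15) and $\tau>1+c_4$. Then the conclusions of Theorem 4.1 hold for the simplified regularization (3.16).*

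*Proof.* Let $\varepsilon$ and $N$ be as in Theorem 3.3, and let $\alpha$ be admissible. Since $0<\alpha_N/\alpha\le2$,
$$\|\Psi_{\alpha_N}(\tilde x_\alpha)-\tilde y\|=|1-\alpha_N/\alpha|\;\|F(\tilde x_\alpha)-\tilde y\|\le\tau\delta .$$
By (3.18), $\|\Psi_{\alpha_N}(z_N)-\tilde y\|\le\tau\delta$ as well. Lemma 3.2 gives
$$\|\tilde x_\alpha-z_N\|\le2c_3\tau\delta/\varphi(N)=2c_3\tau\,\eta(N)/\varepsilon .$$
Now use (2.10) and $\eta(N)\le\eta(N_\delta)$. $\square$

For the linear equation considered in [8], our hypotheses cannot be weakened. In the next theorem they are not assumed.

**THEOREM 4.4.** *Let $F=A$ be a bounded, injective, positive, self-adjoint operator on $H$. The following are equivalent.*

(a) *The hypotheses (2.5) and (2.6) hold with $D=U=H$ for some $\varphi,c_1,c_2$.*

(b) *For every sufficiently large $\tau$ and every $\hat x\in H$, the error of (3.16) tends to zero with $\delta$, uniformly over all data and all admissible parameters.*

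*Proof.* Theorem 4.3 shows that (a) implies (b). Assume (b). For $0<\alpha\le1$ put
$$G_\alpha=(A+\alpha L^s)^{-1},\qquad E_\alpha=I-G_\alpha A,\qquad \Pi_\alpha=A-AG_\alpha A=\alpha L^sG_\alpha A.$$
For $\tilde y=Ax+\xi$ we have
$$\tilde x_\alpha-x=G_\alpha\xi-E_\alpha x,\qquad \tilde y-A\tilde x_\alpha=\Pi_\alpha x+E_\alpha^*\xi .$$
The operator $\Pi_\alpha$ is self-adjoint and injective, and
$$\langle\Pi_\alpha x,x\rangle=\min_{u\in H_{s/2}}\big(\langle A(x-u),x-u\rangle+\alpha\|u\|^2_{s/2}\big).$$
Hence $0\le\Pi_\alpha\le A$, and $\Pi_\alpha x\to0$ as $\alpha\to0$.

Fix $x\ne0$. With $\xi=0$ and $\delta=\|\Pi_\alpha x\|/\tau$, the parameter $\alpha$ is admissible. So (b) gives $E_\alpha x\to0$. Since $E_\alpha$ is continuous in $\alpha$, the uniform boundedness principle gives $\|E_\alpha\|\le C_0$ on $(0,1]$.

Now take $\tau>C_0$ for which (b) holds, and a unit vector $e_\alpha$ with $\|G_\alpha e_\alpha\|=\|G_\alpha\|$. By continuity there is $\delta>0$ with $\|\Pi_\alpha x+\delta E_\alpha^*e_\alpha\|=\tau\delta$. It satisfies
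$$\frac{\|\Pi_\alpha x\|}{\tau+C_0}\le\delta\le\frac{\|\Pi_\alpha x\|}{\tau-C_0}.$$
For $\xi=\delta e_\alpha$ the parameter $\alpha$ is again admissible. So (b) gives $\delta\|G_\alpha\|\to0$, and therefore $\|G_\alpha\|\,\|\Pi_\alpha x\|\to0$. A second use of uniform boundedness gives a constant $C_1\ge1$ with
$$\|G_\alpha\|\,\|\Pi_\alpha\|\le C_1,\qquad0<\alpha\le1. \tag{4.21}$$

Let $m(\alpha)\ge1$ be the least eigenvalue of $\alpha^{-1}A+L^s$. It is continuous and strictly decreasing in $\alpha$. It tends to infinity as $\alpha\to0$, since otherwise a sequence of unit eigenvectors would converge, by compactness, to a unit vector in the kernel of $A$. Define
$$N(\alpha)=(2C_1m(\alpha))^{1/s},\qquad\varphi(N(\alpha))=\alpha m(\alpha)=\|G_\alpha\|^{-1},$$
and extend $\varphi$ as a constant to $[1,N(1)]$. Then $\varphi$ is continuous and nonincreasing.

Let $N=N(\alpha)$ and $\lambda=\varphi(N)$, so that $\alpha N^s=2C_1\lambda$. The inequality $A+\alpha L^s\ge\lambda$ gives
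$$\|w\|^2\le\|w\|\,\|Aw\|/\lambda+2C_1N^{-s}\|w\|^2_{s/2},$$
which implies (2.5).

Further, $AG_\alpha=I-E_\alpha^*=\alpha^{-1}\Pi_\alpha L^{-s}$. By (4.21), $\|AG_\alpha(I-P_N)\|\le\frac12$. The identity $Ag=\Pi_\alpha g+AG_\alpha Ag$ now yields
$$\|Ag\|\le C_1\lambda\|g\|+(1+C_0)\|P_NAg\|+\tfrac12\|Ag\|,$$
which implies (2.6).

For $N<N(1)$, (2.5) follows from the case $N=N(1)$, and (2.6) follows from the boundedness of $A$. $\square$

**REMARK.** The rule of [8] cannot take the place of (3.11)–(3.12) in Theorem 4.3. Put $A_s=L^{-s/2}AL^{-s/2}$, $R_\alpha=(A_s+\alpha I)^{-1}$ and $W=A_s^{-s/(2s+2a)}L^{-s/2}$. That rule equates the increasing function
$$\Phi(\alpha)=\alpha\|R_\alpha^{3/2}W\tilde y\|^2\big/\|R_\alpha^2W\tilde y\|$$
to $c\delta$. In the example of [8] we have $Au_j=(\pi j)^{-2}u_j$, $Lu_j=j^2u_j$ and $a=1$. There $W=\omega I$ with $\omega=\pi^{s/(s+1)}$, and $c>\omega$.

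Take $\hat x=u_1$ and $\tilde y=Au_1+\delta u_j$, with $j$ so large that $\|A_su_j\|\le\delta$. At $\alpha=\varepsilon\delta^{2/3}$,
$$\Phi(\alpha)\le\omega\,\alpha(\pi^2+\varepsilon^{-3})(\alpha+\delta)^2/\delta=\omega\delta\,(1+\pi^2\varepsilon^3)(1+o(1)).$$
For a small fixed $\varepsilon$ and $\delta\to0$, this is less than $c\delta$. So the chosen parameter exceeds $\varepsilon\delta^{2/3}$. The error is at least $\alpha/(\pi^{-2}+\alpha)$, and hence at least a constant multiple of $\delta^{2/3}$. The order $\delta^{t/(t+a)}$ stated in [8, Theorem 4.3] therefore fails in this example when $2a<t\le s$.

## 5. Backward Parabolic Problems

Let $\mathcal A$ be a positive self-adjoint operator with $D(\mathcal A^{1/2})=H_1$ and
$$a_1\|w\|_1^2\le\|\mathcal A^{1/2}w\|^2\le a_2\|w\|_1^2,\qquad a_1,a_2>0.$$
We denote time by $\sigma$ and normalize the final time to $1$.

**LEMMA 5.1.** *Let $s\ge2$ and $K>0$. There are $\gamma,C>0$, depending only on $a_1,a_2,K,s$, with the following property. Suppose $w\in H^1(0,1;H)\cap L^2(0,1;D(\mathcal A))$ satisfies $w'+\mathcal Aw=f+f_0$, where*
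$$\|f\|\le k(\sigma)\|\mathcal A^{1/2}w\|,\qquad\int_0^1k^2\,d\sigma\le K,\qquad\langle f_0,w\rangle=\langle f_0,\mathcal Aw\rangle=0 .$$
*Then, for all $N\ge1$,*
$$\|w(1)\|\le C\big(\|P_Nw(1)\|+e^{-\gamma N^2}\|w(0)\|\big). \tag{5.22}$$
*If $w(0)\in H_{s/2}$, then also*
$$\|w(0)\|\le C\big(N^{-s/2}\|w(0)\|_{s/2}+e^{\gamma N^2}\|w(1)\|\big). \tag{5.23}$$

*Proof.* If $w(0)=0$, the energy inequality gives $w\equiv0$. Otherwise, as long as $w\ne0$, put $\xi=w/\|w\|$, $\Lambda=\|\mathcal A^{1/2}\xi\|^2$ and $\zeta=\mathcal A\xi-\Lambda\xi$. Since $\zeta$ is orthogonal to $\xi$ and to $f_0$,
$$\tfrac12\Lambda'=\frac{\langle w',\zeta\rangle}{\|w\|}=-\|\zeta\|^2+\frac{\langle f,\zeta\rangle}{\|w\|}\le\tfrac14k^2\Lambda .$$
Thus $\Lambda(\sigma_2)\le e^{K/2}\Lambda(\sigma_1)$ for $\sigma_1\le\sigma_2$. Also
$$\big|(\log\|w\|)'+\Lambda\big|\le k\sqrt\Lambda\le\tfrac12(\Lambda+k^2).$$
So $w$ never vanishes, and $d=\log(\|w(0)\|/\|w(1)\|)$ satisfies
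$$\tfrac12e^{-K/2}\Lambda(1)-\tfrac K2\le d\le\tfrac32e^{K/2}\Lambda(0)+\tfrac K2 .$$

Put $\gamma=a_1e^{-K/2}/8$. If $\|P_Nw(1)\|\ge\|w(1)\|/2$, then (5.22) is clear. Otherwise $\Lambda(1)\ge a_1N^2/4$, so $d\ge\gamma N^2-K/2$, and (5.22) holds again.

Define $\beta>0$ by $\frac32e^{K/2}a_2\beta^2=\gamma$. If $\|w(0)\|_{s/2}\ge(\beta N)^{s/2}\|w(0)\|$, then (5.23) is clear. Otherwise the interpolation inequality gives $\|w(0)\|_1\le\beta N\|w(0)\|$. Then $d\le\gamma N^2+K/2$, which gives (5.23). $\square$

Now let $H$ be the space of divergence free $L^2$ vector fields of mean zero on $\mathbb R^2/(2\pi\mathbb Z)^2$, and let $L=(-\Delta)^{1/2}$. Fix a viscosity $\nu>0$ and put $\mathcal A=\nu L^2$. Let $B(u,w)=\mathcal P(u\cdot\nabla w)$, where $\mathcal P$ is the orthogonal projection onto $H$. Define $F(x)=u(1)$, where
$$u'+\mathcal Au+B(u,u)=0,\qquad u(0)=x. \tag{5.24}$$

We use the following classical facts (see [4]). The map $u\mapsto(u'+\mathcal Au+B(u,u),\,u(0))$ is a continuous quadratic bijection from $L^2(0,1;H_1)\cap H^1(0,1;H_{-1})$ onto $L^2(0,1;H_{-1})\times H$. Its linearization at every point is also bijective. Thus $F:H\to H$ is smooth, by the inverse function theorem. For $x\in H_1$ the solution belongs to $H^1(0,1;H)\cap L^2(0,1;H_2)$. Finally,
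$$\langle B(w,w),w\rangle=\langle B(w,w),\mathcal Aw\rangle=0,\qquad w\in H_2. \tag{5.25}$$

**THEOREM 5.2.** *Let $F$ be given by (5.24), and let $s\ge2$, $\tau>1$, $0<t\le s$ and $\rho>0$. There are $C,c,\delta_0>0$, depending only on $\nu,s,\tau,t,\rho$, such that the following hold for $\delta\le\delta_0$.*

(a) *For every $\hat x\in M_{\rho,t}$ and every $\tilde y$ with $\|\tilde y-F(\hat x)\|\le\delta$, Tikhonov regularization over all of $H_{s/2}$ has an admissible parameter, and every admissible parameter gives*
$$\|\tilde x_\alpha-\hat x\|\le C(\log1/\delta)^{-t/2}.$$

(b) *Every reconstruction method has worst case error at least $c(\log1/\delta)^{-t/2}$ on $M_{\rho,t}$.*

*Proof.* Take $D=H$, $q=\frac12\min\{t,1\}$ and $U=\{x:\|x\|_q<2\rho\}$. Let $z\in U$, and let $u$ be the solution with $u(0)=z$.

The embeddings $H_q\subset L^{2/(1-q)}$ and $H_{1-q}\subset L^{2/q}$ give $\|B(u,u)\|_{q-1}\le C\|u\|_q\|u\|_1$. Hence
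$$\frac{d}{d\sigma}\|u\|_q^2+\nu\|u\|_{1+q}^2\le C\|u\|_1^2\|u\|_q^2 ,$$
as is justified by Galerkin approximation. Since $\int_0^1\|u\|_1^2\,d\sigma\le\|z\|^2/(2\nu)$, Gronwall's inequality bounds $\int_0^1\|u\|_{1+q}^2\,d\sigma$ uniformly for $z\in U$.

Put $J(\sigma)w=B(u,w)+B(w,u)$. Its adjoint is given by
$$J(\sigma)^*w=-B(u,w)+\mathcal P\Big(\sum_iw_i\nabla u_i\Big).$$
The same embeddings, together with $H_{1+q}\subset L^\infty$, give
$$\|J(\sigma)w\|+\|J(\sigma)^*w\|\le C\|u(\sigma)\|_{1+q}\|w\|_1=:k(\sigma)\|\mathcal A^{1/2}w\|. \tag{5.26}$$
Here $\int_0^1k^2\,d\sigma\le K$, with $K$ independent of $z\in U$. Let $\gamma$ be as in Lemma 5.1 and put $\varphi(N)=e^{-\gamma N^2}$.

To verify (2.6), let $g\in H_1$ and solve
$$p'+\mathcal Ap=-J(1-\sigma)^*p,\qquad p(0)=g.$$
By (5.26) we have the estimate $(\|\mathcal A^{1/2}p\|^2)'+\|\mathcal Ap\|^2\le k(1-\sigma)^2\|\mathcal A^{1/2}p\|^2$. So the solution has the regularity required in Lemma 5.1.

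If $w'+\mathcal Aw+Jw=0$, then $w(1)=F'(z)w(0)$, and $\langle w(\sigma),p(1-\sigma)\rangle$ is constant. Thus $p(1)=F'(z)^*g$. Now (5.22) gives (2.6) for $g\in H_1$, and by density for all $g\in H$.

To verify (2.5), let $z\in U\cap H_{s/2}$ and let $x\in H_{s/2}$ be arbitrary. The difference $w$ of the solutions starting from $x$ and from $z$ satisfies
$$w'+\mathcal Aw=-J(\sigma)w-B(w,w).$$
By (5.25), Lemma 5.1 applies with $f_0=-B(w,w)$, and (5.23) is (2.5). The constants do not depend on $x$, which is why no a priori bound on the minimizers is needed.

Finally, $N_\delta^2\sim\gamma^{-1}\log(1/\delta)$, and consecutive eigenvalues of $L$ have ratios at most $2$. Theorems 4.1 and 4.2, the latter with $x_0=0$, complete the proof. $\square$

**REMARK.** For (5.24) no equivalence $\|F(x)-F(0)\|\asymp\|\psi(L)x\|$ holds on a neighbourhood of $0$ in any $H_q$, whatever the function $\psi$. Indeed, linearization at $0$ would give $\|\psi(L)x\|\asymp\|e^{-\mathcal A}x\|$.

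Let $w$ be the field with vorticity $\cos(n\theta_1+\theta_2)+\cos n\theta_1$, where $\theta_1,\theta_2$ are the space variables. Uniformly in $n$,
$$F(\varepsilon w)=\varepsilon e^{-\mathcal A}w-\varepsilon^2\int_0^1e^{-(1-\sigma)\mathcal A}B(e^{-\sigma\mathcal A}w,e^{-\sigma\mathcal A}w)\,d\sigma+O(\varepsilon^3).$$
The coefficient of $\cos\theta_2$ in the vorticity of the integral has modulus
$$\frac n2\Big(\frac1{n^2}-\frac1{n^2+1}\Big)\frac{e^{-\nu}(1-e^{-2\nu n^2})}{2\nu n^2}\asymp n^{-5}.$$
Take $\varepsilon=n^{-r}$ with $r>\max\{5,q\}$. Then $\|\varepsilon w\|_q\to0$ and $\|F(\varepsilon w)\|\ge cn^{-2r-5}$ for large $n$, whereas $\|e^{-\mathcal A}\varepsilon w\|=O(e^{-\nu n^2})$.

For a second application, let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $H=L^2(\Omega)$, and let $V$ be $H^1_0(\Omega)$ or $H^1(\Omega)$. Let $\mathcal A$ be defined by the form $\int_\Omega(\mathbf a\nabla u\cdot\nabla u+u^2)$ on $V$, where the matrix $\mathbf a$ is symmetric, bounded, measurable and uniformly positive definite.

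Let $L$ generate any scale with $H_1=V$. For instance, if $V=H^1(\Omega)$ and $m\ge1$ is an integer, one may take $\|x\|_m=\|x\|_{H^m(\Omega)}$. Then $H_t=H^t(\Omega)$ for $0\le t\le m$.

**THEOREM 5.3.** *Let $f\in C^1(\mathbb R)$ have bounded derivative, and let $F(x)=u(1)$, where $u'+\mathcal Au=f(u)$ and $u(0)=x$. For $s\ge2$, $\tau>1$, $0<t\le s$ and $\rho>0$, assertions* (a) *and* (b) *of Theorem 5.2 hold, with constants depending also on $\mathcal A$, $f$ and $L$. Moreover, the admissible approximations converge for every $\hat x\in L^2(\Omega)$.*

*Proof.* Take $q=0$ and $D=U=H$. The difference of two solutions satisfies an equation
$$w'+\mathcal Aw=bw,\qquad \|b\|_{L^\infty((0,1)\times\Omega)}\le\|f'\|_\infty. \tag{5.27}$$
In particular, solutions depend Lipschitz continuously on their initial values.

As one initial value tends to the other, $b$ tends to $f'(u)$ in measure. Dominated convergence and Gronwall's inequality show that the directional derivatives of $F$ exist and are given by (5.27) with $b=f'(u)$. They show in the same way that $F'(x)w_0$ is continuous in $x$ for each $w_0\in H$.

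The adjoint $F'(x)^*$ is the solution operator of (5.27) with $b(\sigma)=f'(u(1-\sigma))$. For initial values in $V$, Lemma 5.1 applies to all these equations with one constant $k$ and with $f_0=0$. As before, (2.5) and (2.6) follow with $\varphi(N)=e^{-\gamma N^2}$.

By the min–max principle and Weyl's law, the $n$th eigenvalue of $L$ is comparable to $n^{1/d}$. So Theorems 4.1 and 4.2 apply. $\square$

**REMARK.** If $f=0$, then $F=e^{-\mathcal A}$ is positive and self-adjoint. By Theorem 4.3, simplified regularization with a large enough threshold then attains the same optimal order for $s\geq 2$ and $0<t\le s$. This requires neither smoothness of $\mathbf a$ nor that $\mathcal A$ and $L$ commute.

## REFERENCES

[1] S. Agmon and L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, *Comm. Pure Appl. Math.* 20 (1967), 207–229.

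[2] C. Bardos and L. Tartar, Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines, *Arch. Rational Mech. Anal.* 50 (1973), 10–25.

[3] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[4] P. Constantin and C. Foias, *Navier–Stokes Equations*, University of Chicago Press, 1988.

[5] P. Constantin, C. Foias, I. Kukavica and A. J. Majda, Dirichlet quotients and 2D periodic Navier–Stokes equations, *J. Math. Pures Appl.* 76 (1997), 125–153.

[6] H. Egger and B. Hofmann, Tikhonov regularization in Hilbert scales under conditional stability assumptions, *Inverse Problems* 34 (2018), 115015.

[7] C. Foias and R. Temam, Some analytic and geometric properties of the solutions of the evolution Navier–Stokes equations, *J. Math. Pures Appl.* 58 (1979), 339–368.

[8] S. George and M. T. Nair, An optimal order yielding discrepancy principle for simplified regularization of ill-posed problems in Hilbert scales, *Int. J. Math. Math. Sci.* (2003), 2487–2499.

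[9] B. Hofmann and P. Mathé, Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales, *Inverse Problems* 34 (2018), 015007.

[10] B. Hofmann and R. Plato, Convergence results and low-order rates for nonlinear Tikhonov regularization with oversmoothing penalty term, *Electron. Trans. Numer. Anal.* 53 (2020), 313–328.

[11] J. Janno and U. Tautenhahn, On Lavrentiev regularization for ill-posed problems in Hilbert scales, *Numer. Funct. Anal. Optim.* 24 (2003), 531–555.

[12] C. Klinkhammer and R. Plato, Analysis of the discrepancy principle for Tikhonov regularization under low order source conditions, arXiv:2212.13366.

[13] B. A. Mair, Tikhonov regularization for finitely and infinitely smoothing operators, *SIAM J. Math. Anal.* 25 (1994), 135–147.

[14] P. Miller and T. Hohage, Convergence rates for oversmoothing Banach space regularization, *Electron. Trans. Numer. Anal.* 57 (2022), 101–126.

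[15] M. T. Nair, S. V. Pereverzev and U. Tautenhahn, Regularization in Hilbert scales under general smoothing conditions, *Inverse Problems* 21 (2005), 1851–1869.

[16] F. Natterer, Error bounds for Tikhonov regularization in Hilbert scales, *Applicable Anal.* 18 (1984), 29–37.

[17] R. Nickl and E. S. Titi, On posterior consistency of data assimilation with Gaussian process priors: the 2D-Navier–Stokes equations, *Ann. Statist.* 52 (2024), 1825–1844.
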